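# Tracking the Best Expert on Any Graph in Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We remove the quadratic running time from the PROXIMITY-VARIABLE-SHARE Algorithm of Herbster and Warmuth. That algorithm uses a weighted graph on the $n$ experts to express which shifts are likely, and it visits every edge in every trial. We give a deterministic update that meets a slightly better loss bound on every graph. After the edges have been sorted once, it needs one weight per expert and $O(n)$ time per trial. The same update attains the standard bound for any Markov prior in time proportional to the number of states rather than the number of transitions.

The quadratic algorithm also profits when many partitions are good at once. We determine the cost of keeping a fraction $\beta$ of this profit. For $\beta\ge 1/2$ a randomized update keeps it in time $O(n/H(\beta))$, where $H$ is the binary entropy, and we prove a matching lower bound in a probe model. In that model deterministic linear time is possible exactly when $\beta=0$, and randomized linear time exactly when $\beta<1$.

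**Keywords:** on-line learning, shifting experts, share updates, Markov priors, probe complexity

## 1. Introduction

A learner has to predict $\ell$ outcomes, one per trial. In each trial it sees the predictions of $n$ experts, commits to its own prediction, and is then shown the outcome. The learner and the experts are charged losses, and nothing is assumed about how the data arise. A *partition* cuts the trials into segments and assigns an expert to each. The learner tries to stay close to the total loss of every partition with few shifts.

Herbster and Warmuth (1998) achieved this with one weight per expert and $O(n)$ time per trial. Their FIXED-SHARE and VARIABLE-SHARE algorithms pay about $\ln n$ per shift for naming the next expert. In their Section 8 the user may supply a graph whose edge weight $\lambda_{i,j}$ is the prior probability that expert $j$ follows expert $i$. The charge then falls to $\ln(1/\lambda_{i,j})$, which may be a constant. They observe that this comes at the price of $O(n^2)$ time per trial.

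Later work has generalized the graph and kept the price. Vovk (1999) interpreted the share algorithms as mixtures over sequences of experts. Koolen and de Rooij (2013) and Mourtada and Maillard (2017) allow general Markov priors, at a cost proportional to the number of transitions unless the prior has special structure. The closest work is that of Mohri and Yang (2017), who address the running time for general automata. They either compress repeated transitions, or pass to a smaller automaton and pay a Rényi divergence in the bound. A fast exact update for all graphs is unlikely, since it is an on-line matrix-vector product. Even the Boolean version of that problem is conjectured to need $n^{2-o(1)}$ time after polynomial preprocessing (Henzinger, Krinninger, Nanongkai & Saranurak, 2015).

In this paper we ask whether the *bound* requires this price, and we show that it does not. Call the weight that expert $i$ would send to expert $j$ an *offer*, and let $\theta$ be the $n$th largest of the $n^2$ offers. Each offer pays a *toll* of $\theta$ into a common pool, or its whole value if that is smaller. Fewer than $n$ offers have anything left to deliver. The pool contains at least $n\theta$, so dividing it equally refunds one full toll to every expert. A partition uses only one edge per trial, and therefore loses nothing.

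This settles the Fixed-share case. In the Variable-share case weight has to be collected over many trials and along several edges at once. We give a potential function for which one refund per expert is still enough. It also extends Vovk's sharper constant for VARIABLE-SHARE to every graph.

The exact update has one further advantage. If $J$ partitions are equally good, its bound improves by an amount proportional to $\ln J$. We show that a randomized division of the pool keeps any fixed fraction $\beta<1$ of this improvement in linear time. Our lower bounds show that the randomization and the dependence on $\beta$ are both necessary, in the model of Section 8.

Several ingredients have precedents. Bousquet and Warmuth (2002) noted that a share analysis only needs each weight to dominate each term of its mixture. Subtracting a common amount from all counters is familiar from frequency estimation (Misra & Gries, 1982) and absolute discounting (Ney, Essen & Kneser, 1994). McAuley and Caetano (2011) use presorted rows to speed up max-product computations on average. Fearnhead and Clifford (2003) keep the heavy particles of a filter and sample the light ones. To our knowledge, no earlier algorithm attains the proximity bounds on every graph in time $O(n^{2-\epsilon})$ for a fixed $\epsilon>0$.

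Section 2 fixes notation, Section 3 presents the algorithms, and Section 4 proves their basic properties. Sections 5 and 6 treat the Fixed-share and Variable-share cases. Section 7 analyzes the randomized update, Section 8 gives the lower bounds, and Section 9 concludes. The main idea can be had from Sections 3 to 5.

## 2. Preliminaries

Let $S$ be a sequence of $\ell$ examples $(\mathbf x_t,y_t)\in[0,1]^n\times[0,1]$, where $n\ge2$. For a loss function $L$ with values in $[0,\infty]$, expert $i$ incurs $L_{t,i}=L(y_t,x_{t,i})$ in trial $t$. The total loss of an algorithm $A$ is $L(S,A)$. A partition $\mathcal P$ with $k$ shifts has $k+1$ nonempty segments with experts $e_0,\dots,e_k$, where $e_{i-1}\ne e_i$. Its loss $L(\mathcal P)$ is the total loss of these experts on their segments.

We assume throughout that $L$ and the prediction function $\mathbf{pred}$ are *$(c,\eta)$-realizable* (Vovk, 1998; Haussler, Kivinen & Warmuth, 1998). That is, for all probability vectors $\mathbf v$ and all examples,

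$$L(y,\mathbf{pred}(\mathbf v,\mathbf x))\le-c\ln\sum_i v_ie^{-\eta L(y,x_i)}.\tag{1}$$

The relative entropy loss with the prediction $\mathbf v\cdot\mathbf x$ has $c=\eta=1$. The square, Hellinger and absolute losses are also realizable, with prediction functions that take $O(n)$ time.

A *graph* is a nonnegative $n\times n$ matrix $\lambda$ with zero diagonal and row sums one, together with an initial distribution $\lambda^0$. Each row is sorted before the first trial. This takes $O(n^2\log n)$ time once, and space proportional to that of $\lambda$. Arithmetic operations, table look-ups and random draws have unit cost. We use two known tools.

- *Selection* (Frederickson & Johnson, 1982; Kaplan, Kozma, Zamir & Zwick, 2018, Theorem 4.1). Given constant-time access to $n$ sorted lists, the $m$th largest entry and a set of $m$ largest entries can be found deterministically in time $O(n+m)$.¹
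- *Alias tables* (Vose, 1991). A distribution on $m$ points can be prepared in time $O(m)$ so that each draw from it takes time $O(1)$.

We write $(z)_+=\max\{z,0\}$ and $H(\beta)=\beta\ln\frac1\beta+(1-\beta)\ln\frac1{1-\beta}$.

## 3. The Algorithms

The algorithms are given in Figure 1. In trial $t$ expert $i$ gives up a fraction $\sigma_{t,i}\in[0,1]$ of its weight, determined by the examples seen so far. The *Fixed-share* choice is $\sigma_{t,i}=\alpha$. The *Variable-share* choice, for losses in $[0,1]$, is $\sigma_{t,i}=1-(1-\alpha)^{L_{t,i}}$. The latter choice with the Exact Update is the PROXIMITY-VARIABLE-SHARE Algorithm. The other two updates are new.

---

**Parameters:** $\eta$, the graph, the fractions $\sigma_{t,i}$, and an integer $1\le d\le n$.

**Initialization:** $w_{1,i}=\lambda^0_i$.

**Prediction:** Output $\mathbf{pred}(\mathbf v_t,\mathbf x_t)$, where $v_{t,i}=w_{t,i}/W_t$ and $W_t=\sum_iw_{t,i}$.

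**Loss Update:** $w^m_{t,i}=w_{t,i}e^{-\eta L_{t,i}}$.

**Share Update:** $w_{t+1,j}=(1-\sigma_{t,j})w^m_{t,j}+r_j$. The receipts $r_j$ are defined from the offers $a_{i,j}=\sigma_{t,i}w^m_{t,i}\lambda_{i,j}$ in one of three ways.

- **Exact.** $r_j=\sum_ia_{i,j}$.
- **Toll.** Let $\theta$ be the $(dn)$th largest of the $n^2$ offers, and set
$$b_j=\sum_i(a_{i,j}-\theta)_+,\qquad \mathit{pool}=\sum_i\sigma_{t,i}w^m_{t,i}-\sum_jb_j,\qquad r_j=b_j+\frac{\mathit{pool}}n.$$
- **Sampled-toll** ($d\ge2$). Compute $\theta$, $b_j$ and $\mathit{pool}$ as above. If $\mathit{pool}=0$, set $r_j=b_j$. Otherwise draw $dn$ pairs $(i,j)$ independently with probabilities $\min\{a_{i,j},\theta\}/\mathit{pool}$. Let $C_j$ count the pairs ending in $j$, and set
$$r_j=b_j+\mathit{pool}\cdot\frac{C_j+2}{(d+2)n}.$$

---

*Figure 1.* The Exact, Toll and Sampled-toll updates.

Our main algorithm is the Toll Update with $d=1$. As an example, suppose three experts have incoming offers $\{4,1\}$, $\{9,3\}$ and $\{1,1\}$, in some unit. The Exact Update delivers $(5,12,2)$. The toll is $3$, so $\mathbf b=(1,6,0)$, the pool is $12$, and the Toll Update delivers $(5,10,4)$. The second expert gets less than the sum of its offers, but every expert gets at least its largest offer.

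## 4. Running Time and Proof Techniques

We first check that the matrix of offers never has to be written down.

**LEMMA 1** *The Toll Update takes $O(dn)$ time in the worst case. The Sampled-toll Update takes $O(dn)$ expected time.*

**Proof:** Row $i$ of the offers is a nonnegative multiple of row $i$ of $\lambda$. It is therefore already sorted, and any entry can be computed in constant time. Selection finds $\theta$ and all offers above $\theta$ in time $O(dn)$. These determine the $b_j$ and the pool.

They also determine the row totals $\sum_j\min\{a_{i,j},\theta\}$, so a row can be drawn from an alias table built in time $O(n)$. Within a row, the required distribution is a known mixture of the uniform distribution on a prefix and the distribution proportional to $\lambda$ on the remaining suffix.

Suffixes are handled by $O(n)$ preprocessing per row. Let $R_p$ be the mass of the sorted row from position $p$ on. Cut the positive entries into blocks, where a block starting at $p$ contains the positions $p'\ge p$ with $R_{p'}>R_p/2$. Store an alias table for each block. A block has at least half the mass of the suffix that it starts. We can thus draw from that suffix in constant expected time by scanning the blocks in order. For a suffix starting inside a block, we draw from the start of the block and reject positions that come too early. Each attempt succeeds with probability above $1/2$. ■

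The next lemma contains all that Sections 5 and 6 need to know about the updates.

**LEMMA 2** *Each of the three updates preserves the total weight and satisfies*

$$r_j\ \ge\ \theta+\sum_i(a_{i,j}-\theta)_+\ \ge\ \max_i a_{i,j}\qquad\text{for all }j,\tag{2}$$

*where $\theta=0$ for the Exact Update.*

**Proof:** In each case the receipts sum to $\sum_i\sigma_{t,i}w^m_{t,i}$. For the two toll updates, at least $dn$ offers are as large as $\theta$, so

$$\mathit{pool}=\sum_{i,j}\min\{a_{i,j},\theta\}\ge dn\theta.\tag{3}$$

Hence $r_j-b_j$ is at least $d\theta$ for the Toll Update, and at least $2d\theta/(d+2)\ge\theta$ for the Sampled-toll Update. The second inequality in (2) follows from $\theta+(a-\theta)_+\ge a$. ■

**LEMMA 3** (Vovk, 1998; Herbster & Warmuth, 1998) *Each algorithm in Figure 1 satisfies $L(S,A)\le-c\ln W_{\ell+1}$.*

**Proof:** We may assume $W_{\ell+1}>0$. By (1) and Lemma 2, the loss in trial $t$ is at most $-c\ln(W_{t+1}/W_t)$. Sum over $t$ and use $W_1=1$. ■

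It remains to bound $W_{\ell+1}$ from below. Put $M_t(i,i)=1-\sigma_{t,i}$, and $M_t(i,j)=\sigma_{t,i}\lambda_{i,j}$ for $j\neq i$. For a *path* $\mathbf i=(i_1,\dots,i_\ell)$ of experts and for $0<\beta\le 1$, define

$$\omega(\mathbf i)=\lambda^0_{i_1}\prod_{t=1}^{\ell}e^{-\eta L_{t,i_t}}\prod_{t=1}^{\ell-1}M_t(i_t,i_{t+1}),\qquad Z_\beta=\Big(\sum_{\mathbf i}\omega(\mathbf i)^{1/\beta}\Big)^{\beta},\qquad Z_0=\max_{\mathbf i}\omega(\mathbf i).$$

The Exact Update has $W_{\ell+1}=Z_1$. The usual tracking bounds discard all paths but one, and so use only $Z_0$. The quantity $Z_\beta$ is nondecreasing in $\beta$ and interpolates between the two. If $J$ paths each have weight at least $\omega$, then $-\ln Z_\beta\le\ln\frac1\omega-\beta\ln J$.

## 5. Fixed-share Analysis

The results of this section allow unbounded losses.

**LEMMA 4** *For any fractions $\sigma_{t,i}$, each of the three updates gives $W_{\ell+1}\ge Z_0$.*

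**Proof:** For all $i$ and $j$ we have $w_{t+1,j}\ge w^m_{t,i}M_t(i,j)$. For $i=j$ the right side is the weight that $j$ keeps, and for $i\ne j$ the inequality follows from (2). Applying it along a path gives $W_{\ell+1}\ge w^m_{\ell,i_\ell}\ge\omega(\mathbf i)$. ■

**THEOREM 1** *With $\sigma_{t,i}=\alpha$ and $d=1$, the Toll Update takes $O(n)$ time per trial. For every graph, every sequence $S$ and every partition $\mathcal P$ with $k$ shifts,*

$$L(S,A)\le c\eta L(\mathcal P)+c\left[\ln\frac1{\lambda^0_{e_0}}+(\ell-1-k)\ln\frac1{1-\alpha}+k\ln\frac1\alpha+\sum_{i=1}^k\ln\frac1{\lambda_{e_{i-1},e_i}}\right].$$

**Proof:** The right side is $-c\ln\omega(\mathbf i)$ for the path that follows $\mathcal P$. Apply Lemmas 1, 3 and 4. ■

This is term for term the partition bound of the Exact Update. Since Lemma 4 allows any fractions, the result extends to all Markov priors.

**COROLLARY 1** *Consider a Markov chain with $Q\ge 2$ states, each labeled by an expert. After its transitions have been sorted, a deterministic algorithm with $O(Q)$ time per trial achieves, for every state sequence $\mathbf q$,*

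$$L(S,A)\le c\eta\sum_tL_{t,\mathrm{label}(q_t)}+c\ln\frac1{\Pr(\mathbf q)}.$$

**Proof:** Treat the states as experts. For the transition matrix $M$, take $\sigma_{t,i}=1-M(i,i)$ and $\lambda_{i,j}=M(i,j)/\sigma_{t,i}$ for $j\ne i$, with an arbitrary row if $\sigma_{t,i}=0$. Apply Lemmas 1, 3 and 4. ■

For the $r$-gram priors considered by Mohri and Yang (2017), the time per trial drops from $O(n^r)$ to $O(n^{r-1})$.²

## 6. Variable-share Analysis

Now let the losses lie in $[0,1]$, let $0<\alpha<1$, and use the Variable-share fractions. The bound to be matched is Theorem 6 of Herbster and Warmuth (1998):³

$$L(S,A)\le c\ln\frac1{\lambda^0_{e_0}}+c\Big[\eta+\ln\frac1{1-\alpha}\Big]L(\mathcal P)+c\sum_{i=1}^k\Big[\eta+\ln\frac1{\alpha(1-\alpha)}+\ln\frac1{\lambda_{e_{i-1},e_i}}\Big].\tag{4}$$

The path that follows $\mathcal P$ may now have weight zero, because an expert without loss makes no offers. On the uniform graph, Herbster and Warmuth deal with this by merging segments. On a general graph, merging replaces two edges by a third that may be much lighter. We instead give partial credit to weight that lags behind the partition. Let

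$$\gamma=e^{-\eta}(1-\alpha),\qquad\rho=\frac{\alpha e^{-\eta}}{1-\gamma}\in(0,1).$$

**LEMMA 5** *In trial $t$ expert $i$ keeps the weight $\gamma^{L_{t,i}}w_{t,i}$, and its offers satisfy $a_{i,j}\ge\rho\lambda_{i,j}(1-\gamma^{L_{t,i}})w_{t,i}$.*

**Proof:** Write $l=L_{t,i}$. By definition the expert keeps $\gamma^lw_{t,i}$ and gives up $(e^{-\eta l}-\gamma^l)w_{t,i}$. We have $e^{-\eta}=\rho+(1-\rho)\gamma$, and $z\mapsto z^l$ is concave. Therefore $e^{-\eta l}\ge\rho+(1-\rho)\gamma^l$, that is, $e^{-\eta l}-\gamma^l\ge\rho(1-\gamma^l)$. ■

Let $F=(f_0,\dots,f_m)$ be a walk along edges of positive weight. It may visit an expert more than once. Give position $p$ the credit

$$g_p=\prod_{q=p+1}^m\rho\lambda_{f_{q-1},f_q},\qquad\text{so that } g_0\le g_1\le\dots\le g_m=1.$$

Let $h(j)$ be the credit of the last visit to $j$, or zero if there is none. The potential of the walk is $\Phi_F(\mathbf w)=\sum_jh(j)w_j$.

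**LEMMA 6** *For each of the three updates the following hold.*

*(a) If $F'$ extends $F$ by the edge $(f_m,j)$, then $\Phi_{F'}(\mathbf w_t)\ge\rho\lambda_{f_m,j}\,\Phi_F(\mathbf w_t)$.*

*(b) $\Phi_F(\mathbf w_{t+1})\ge\gamma^{L_{t,f_m}}\,\Phi_F(\mathbf w_t)$.*

**Proof:** Extending the walk multiplies every old credit by $\rho\lambda_{f_m,j}$ and then raises $h(j)$ to one. This proves (a).

For (b), let $p_0<\dots<p_U=m$ be the positions of the last visits. The experts $i_u=f_{p_u}$ are distinct. For $u<U$ put $j_u=f_{p_u+1}$ and $G_u=g_{p_u+1}$. Then

$$h(i_u)=\rho\lambda_{i_u,j_u}G_u,\qquad G_u\le h(j_u),\qquad G_u\le h(i_{u+1}),$$

where the last inequality holds because $p_u+1\le p_{u+1}$.

Many of the edges $(i_u,j_u)$ may end in the same expert, which gets only one refund. We therefore cover the toll on $(i_u,j_u)$ with the refund paid to $i_{u+1}$. By (2) and Lemma 5,

$$\begin{aligned}\sum_jh(j)r_j&\ge\sum_{u<U}\Big[h(i_{u+1})\,\theta+h(j_u)(a_{i_u,j_u}-\theta)_+\Big]\\&\ge\sum_{u<U}G_u\,a_{i_u,j_u}\ \ge\ \sum_{u<U}h(i_u)\big(1-\gamma^{L_{t,i_u}}\big)w_{t,i_u}.\end{aligned}$$

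Adding the weight that the experts keep, we obtain

$$\Phi_F(\mathbf w_{t+1})\ge\sum_{u<U}h(i_u)w_{t,i_u}+\gamma^{L_{t,f_m}}w_{t,f_m}\ge\gamma^{L_{t,f_m}}\Phi_F(\mathbf w_t).\qquad■$$

Give the edge $(i,j)$ the length $\ln\frac1{\rho\lambda_{i,j}}$, and let $\mathrm{dist}(i,j)$ be the length of a shortest walk from $i$ to $j$.

**THEOREM 2** *Let the losses lie in $[0,1]$. With the Variable-share fractions and $d=1$, the Toll Update takes $O(n)$ time per trial. For every graph, every sequence $S$ and every partition $\mathcal P$,*

$$L(S,A)\le c\ln\frac1{\lambda^0_{e_0}}+c\Big[\eta+\ln\frac1{1-\alpha}\Big]L(\mathcal P)+c\sum_{i=1}^k\mathrm{dist}(e_{i-1},e_i).$$

*The same bound holds for the other two updates.*

**Proof:** We may assume that the right side is finite. Begin with the walk $(e_0)$, whose potential is $\lambda^0_{e_0}$. Apply Lemma 6(b) in every trial. Just before segment $i\ge1$, append a shortest walk from $e_{i-1}$ to $e_i$ and apply Lemma 6(a) to each of its edges. In every trial the walk then ends at the current expert of $\mathcal P$. Since $h\le1$,

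$$W_{\ell+1}\ge\lambda^0_{e_0}\,\gamma^{L(\mathcal P)}\prod_{i=1}^ke^{-\mathrm{dist}(e_{i-1},e_i)}.$$

Lemmas 1 and 3 complete the proof. ■

Theorem 2 implies (4), because $\mathrm{dist}(i,j)\le\ln\frac1\rho+\ln\frac1{\lambda_{i,j}}$ and

$$\ln\frac1\rho=\eta+\ln\frac{1-e^{-\eta}+\alpha e^{-\eta}}{\alpha}<\eta+\ln\frac1\alpha.\tag{5}$$

On the uniform graph it gives the sharper bound of Vovk (1999). We now tune $\alpha$ from estimates of the loss and of the number of shifts.

**COROLLARY 2** *Let $\hat k,\hat L>0$ and $\alpha=\hat k/(\hat k+\hat L)$. For every partition with $L(\mathcal P)\le\hat L$,*

$$L(S,A)\le c\eta L(\mathcal P)+c\left[\ln\frac1{\lambda^0_{e_0}}+\hat k+k\eta+k\ln\Big(1+\frac{\hat L}{\hat k}\Big)+\sum_{i=1}^k\ln\frac1{\lambda_{e_{i-1},e_i}}\right].$$

**Proof:** Use (5) and $\hat L\ln\frac1{1-\alpha}=\hat L\ln(1+\hat k/\hat L)\le\hat k$ in Theorem 2. ■

## 7. Sampled-toll Analysis

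We return to arbitrary fractions and losses. By Lemma 2, the Sampled-toll Update meets the preceding bounds with certainty. We show that it also competes with $Z_\beta$. The sequence $S$ is fixed in advance, and $\|\cdot\|$ denotes the $(1/\beta)$-norm. We begin with a standard estimate.

**LEMMA 7** *If $C$ is binomial with mean $\mu$ and $\kappa>0$, then $\mathbf E\frac1{C+\kappa+1}\le\frac1{\mu+\kappa}$.*

**Proof:** Write $C$ as a sum of independent indicators. Each indicator $I$ satisfies

$$\mathbf E\frac{I}{C+\kappa}=\mathbf E[I]\cdot\mathbf E\frac1{C-I+1+\kappa}\ge\mathbf E[I]\cdot\mathbf E\frac1{C+\kappa+1}.$$

Hence $1=\mathbf E\frac C{C+\kappa}+\mathbf E\frac\kappa{C+\kappa}\ge(\mu+\kappa)\,\mathbf E\frac1{C+\kappa+1}$. ■

**LEMMA 8** *Let $0<\beta\le1$, and suppose that $d=n$ or $d\ge2/H(\beta)$. Fix $t$ and $j$, and put $u_i=w^m_{t,i}M_t(i,j)$. If $\mathbf u\ne0$, then $\mathbf E[1/w_{t+1,j}\mid\mathbf w_t]\le1/\|\mathbf u\|$.*

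**Proof:** If $\mathit{pool}=0$, the update is exact and $w_{t+1,j}=\sum_iu_i\ge\|\mathbf u\|$. This covers $d=n$, since the smallest offer is zero. Otherwise put

$$\tau=\frac{\mathit{pool}}{(d+2)n},\qquad V=(1-\sigma_{t,j})w^m_{t,j}+b_j,\qquad\mu=\mathbf E[C_j\mid \mathbf w_t].$$

Then $w_{t+1,j}=V+\tau(C_j+2)$, and Lemma 7 with $\kappa=1+V/\tau$ gives

$$\mathbf E[1/w_{t+1,j}\mid\mathbf w_t]\le\frac1{V+\tau(\mu+1)}.$$

It suffices to show that $\|\mathbf u\|$ is at most this denominator. Let $u'_i=\min\{a_{i,j},\theta\}$. The vector $\mathbf u-\mathbf u'$ is nonnegative and sums to $V$. By (3) the entries of $\mathbf u'$ are at most $\mathit{pool}/(dn)$, and they sum to $\mu\cdot\mathit{pool}/(dn)$. Therefore

$$\|\mathbf u\|\le V+\big(\max_iu'_i\big)^{1-\beta}\Big(\sum_iu'_i\Big)^\beta\le V+\tau\Big(1+\frac2d\Big)\mu^\beta.$$

Finally, the weighted inequality of the arithmetic and geometric means gives

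$$\mu+1\ge\Big(\frac\mu\beta\Big)^\beta\Big(\frac1{1-\beta}\Big)^{1-\beta}=e^{H(\beta)}\mu^\beta\ge\Big(1+\frac2d\Big)\mu^\beta.\qquad■$$

**THEOREM 3** *Let $1/2\le\beta\le1$ and $d=\min\{n,\lceil2/H(\beta)\rceil\}$. The Sampled-toll Update takes $O(\min\{n^2,n/H(\beta)\})$ expected time per trial. For every graph and every sequence $S$,*

$$\mathbf E\,L(S,A)\le-c\ln Z_\beta.$$

*Moreover, for $0<\delta<1$ we have $L(S,A)\le-c\ln Z_\beta+c\ln\frac1\delta$ with probability at least $1-\delta$.*

**Proof:** Assume $Z_\beta>0$. Define $z_{1,j}=\lambda^0_j$ and $z_{t+1,j}=\|(z_{t,i}e^{-\eta L_{t,i}}M_t(i,j))_i\|$. These numbers are not random, and $Z_\beta=\|(z_{\ell,i}e^{-\eta L_{\ell,i}})_i\|$. Whenever $z_{t,j}>0$, the proof of Lemma 4 shows that $w_{t,j}>0$. We claim that then $\mathbf E[z_{t,j}/w_{t,j}]\le1$.

The claim is clear for $t=1$. Suppose $z_{t+1,j}>0$, and consider the probability vector

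$$\pi_i=\big(z_{t,i}e^{-\eta L_{t,i}}M_t(i,j)/z_{t+1,j}\big)^{1/\beta}.$$

A power mean of positive order is at least the harmonic mean. With $\mathbf u$ as in Lemma 8, and with sums over the support of $\pi$, this gives

$$\frac{z_{t+1,j}}{\|\mathbf u\|}\le\Big(\sum_i\pi_i\Big(\frac{w_{t,i}}{z_{t,i}}\Big)^{1/\beta}\Big)^{-\beta}\le\sum_i\pi_i\frac{z_{t,i}}{w_{t,i}}.$$

Lemma 8 and the induction hypothesis prove the claim for $t+1$.

The same inequality at $t=\ell$, with the factors $M_t(i,j)$ replaced by one, gives $\mathbf E[Z_\beta/\|\mathbf w^m_\ell\|]\le1$. Since $W_{\ell+1}\ge\|\mathbf w^m_\ell\|$, Lemma 3 yields $\mathbf E\,e^{L(S,A)/c}\le1/Z_\beta$. The two bounds follow from Jensen's and Markov's inequalities. The running time is that of Lemma 1. ■

Smaller values of $\beta$ are covered by the case $\beta=1/2$. There is also a deterministic algorithm with $L(S,A)\le-c\ln Z_\beta$ and time $O(n^{1+\beta})$, namely the Toll Update with $d=\lceil n^\beta\rceil$. In the notation of Lemma 8 it has $w_{t+1,j}\ge V+n^\beta\theta\ge\|\mathbf u\|$, so the proof of Theorem 3 applies.

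## 8. Lower Bounds

We use the relative entropy loss with all outcomes equal to one, and the Fixed-share fractions with $\alpha=1$. We consider algorithms that, like those of Figure 1, choose a probability vector $\mathbf v_t$ before seeing $\mathbf x_t$. Their loss in trial $t$ is $-\ln(\mathbf v_t\cdot\mathbf x_t)$.

An *$(s,p)$-algorithm* carries $s$ bits from one trial to the next and makes at most $p$ probes per trial. Its initial memory may be any function of the graph. A probe returns either a chosen entry $\lambda_{i,j}$, or the endpoint of the edge at a chosen position of a sorted row, with ties ordered by index. Computation is free. So are $t$, $\ell$, $\lambda^0$, the sorted edge weights without their endpoints, and a random string independent of the graph. This adapts the model in which Chakraborty, Kamma and Larsen (2018) proved a trade-off $sp=\Omega(n^3)$ for exact Boolean matrix-vector products. Our proofs resemble theirs in simulating many queries from one memory state.

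The toll updates fit this model with $p\le2dn$ and $s=O(n\log(n\ell))$. To bound the memory, round each normalized weight up to a multiple of $1/(n\ell)$ before each trial. Raising weights preserves all our lower bounds on them. It multiplies the total weight by at most $1+1/\ell$ per trial, so it adds at most one to the loss bound.

Both theorems below use the same family of graphs. Let $K,D,N,B$ be positive integers with $KD+NB\le n$.

- There are $K$ groups of $D$ *senders* $(g,u)$. There are $NB$ *receivers* $(j,b)$, with $j\le N$ and $b\le B$, indexed consecutively in lexicographic order.
- The graph is specified by symbols $X_{g,u,j}\in\{1,\dots,B\}$. For each $j$, sender $(g,u)$ has an edge of weight $1/N$ to receiver $(j,X_{g,u,j})$.
- The initial distribution, and the row of every expert that is not a sender, are uniform on the senders.

The free information does not depend on $X$, and each probe can be answered by reading one symbol. We call $(g,j)$ a *cell*, and write $\nu(g,j,b)$ for the number of its $D$ symbols that equal $b$.

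The sequence consists of $\ell/2$ *phases* of two trials. In phase $(g,j,b)$, the senders of group $g$ predict one in the first trial, and receiver $(j,b)$ predicts one in the second. All other predictions are zero. A path of positive weight has $\nu(g,j,b)$ choices in this phase, each contributing the factor $1/(KDN)$. Let $P(g,j,b)$ be the product of the algorithm's two predictions in the phase. For $\beta>0$ we then have

$$L(S,A)+\ln Z_\beta=\sum_{\text{phases}}\ln\frac{\nu(g,j,b)^\beta}{KDN\cdot P(g,j,b)}.\tag{6}$$

**LEMMA 9** *Let $p\le DN/8$. Fix a phase number, the memory at the start of that phase, and the random string. Then $\sum_{g,j,b}P(g,j,b)\le1$. Moreover, the whole function $P$ is computed by a decision tree on $X$ such that, at every leaf, at least $KN/2$ cells have at least $D/2$ unread symbols.*

**Proof:** $P(g,j,b)$ is the weight of group $g$ in one probability vector, times the weight of $(j,b)$ in a probability vector that depends on the phase only through $g$. This proves the first claim. The tree simulates the algorithm for each $g$ until the second vector is chosen. It reads at most $2pK\le KDN/4$ symbols, so at most $KN/2$ cells have more than $D/2$ symbols read. ■

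We call the cells with at least $D/2$ unread symbols *open*. If $X$ is uniformly random, then given the leaf, the unread symbols are independent and uniform. In what follows $c_0=10^{-6}$.

**THEOREM 4** *Let $s\ge n\ge3$, let $1/2\le\beta\le1$, and let $\ell$ be even. Suppose that*

$$p<c_0\min\Big\{\frac n{H(\beta)},\frac{n^3}s\Big\}-n.$$

*Then for every randomized $(s,p)$-algorithm there are a graph and a sequence of length $\ell$ with $\mathbf E\,L(S,A)\ge-\ln Z_\beta+c_0\ell/n$.*

**Proof:** Take

$$B=2,\qquad N=\lfloor n/3\rfloor,\qquad K=\lceil192s/N\rceil,\qquad D=\Big\lfloor\min\Big\{\frac NK,\frac1{800H(\beta)}\Big\}\Big\rfloor.$$

Since $N\ge n/5$ and $K\le193s/N$, the hypothesis gives $p<DN/8$. In particular $D\ge1$. For $\beta<1$ we have $H(\beta)\ge(1-\beta)\ln\frac1{1-\beta}\ge(1-\beta)\ln2$, and hence $D\le1/(1-\beta)$. So in all cases

$$(1-\beta)\ln D\le H(\beta)\le\frac1{800D}.\tag{7}$$

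Draw $X$ uniformly, and draw the phases independently from $P^*(g,j,b)=\nu(g,j,b)/(KDN)$. Condition on $X$, the random string and the earlier phases. The next term of (6) has expectation at least $\sum P^*\ln(P^*/P)-(1-\beta)\ln D$. By the chain rule for relative entropy and Pinsker's inequality,

$$\sum P^*\ln\frac{P^*}P\ge\frac2{KN}\sum_{g,j}Y_{g,j}^2,\qquad Y_{g,j}=\frac{\nu(g,j,1)}D-\frac{P(g,j,1)}{P(g,j,1)+P(g,j,2)},\tag{8}$$

where $0/0$ is read as zero.

Now fix the phase number, the random string and one possible memory content, and condition on a leaf of the tree of Lemma 9. For an open cell, $Y=Y_{g,j}$ is a constant plus at least $D/2$ independent symmetric terms $\pm1/(2D)$. Thus $\mathbf EY^2\ge1/(8D)$ and $\mathbf EY^4\le3(\mathbf EY^2)^2$. The Paley–Zygmund inequality gives $Y^2\ge1/(16D)$ with probability at least $1/12$. These events are independent for different cells. By the Chernoff bound at least $KN/48$ of them occur, except with probability at most $e^{-KN/192}\le e^{-s}$.

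There are $2^s$ memory contents, and $2^se^{-s}\le1/2$. So with probability at least $1/2$ over $X$, the lower bound in (8) is at least $1/(384D)$ for all of them, including the one that actually occurs. It is nonnegative otherwise. By (7), the expectation of (6) is at least

$$\frac\ell2\Big(\frac1{768D}-\frac1{800D}\Big)\ge\frac{c_0\ell}n.$$

The pair $(X,S)$ is independent of the random string, so some fixed pair attains this value. ■

For example, take $\ell=2n^2$ and $s=\Theta(n\log n)$ with $n$ large. The rounded Sampled-toll Update exceeds $-\ln Z_\beta$ by at most one in expectation, whereas Theorem 4 forces an excess of order $n$. Writing down $\mathbf v_t$ already takes time $n$. The running time in Theorem 3 is therefore optimal up to a constant when $1/H(\beta)\le n/\log n$, and up to a factor $O(\log n)$ otherwise.

The last theorem shows that no positive $\beta$ can be reached deterministically in linear time.

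**THEOREM 5** *Let $0<\beta\le1$, let $n$ be sufficiently large, and let $\ell\le2^n$ be even. Suppose that $s\le n^{3/2}$ and $p\le c_0\,n(\ln n/\ln\ln n)^\beta$. Then for every deterministic $(s,p)$-algorithm there are a graph and a sequence of length $\ell$ with $L(S,A)\ge-\ln Z_\beta+\frac\ell2\ln2$.*

**Proof:** Take

$$D=\Big\lfloor\frac{\ln n}{4\ln\ln n}\Big\rfloor,\qquad B=\lceil16D^{1-\beta}\rceil,\qquad N=\Big\lfloor\frac n{2B}\Big\rfloor,\qquad K=\Big\lfloor\frac n{2D}\Big\rfloor.$$

For large $n$ we have $DN/8\ge nD^\beta/280\ge p$. We also have $B^D\le n^{1/4+o(1)}$ and $KN=n^{2-o(1)}$.

Draw $X$ uniformly, fix a phase number and a memory content, and condition on a leaf of the tree of Lemma 9. At most $KN/4$ cells have $\sum_bP(g,j,b)>4/(KN)$. Hence in each of at least $KN/4$ open cells we can choose a value $b$ with $P(g,j,b)\le4/(KNB)$. Call such a cell *successful* if all its unread symbols equal the chosen $b$. The probability that none is successful is at most

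$$(1-B^{-D})^{KN/4}\le\exp(-n^{7/4-o(1)}).$$

By a union bound, some $X$ has a successful cell for every phase number and every memory content.

Fix this $X$. In each phase, play the triple $(g,j,b)$ of a successful cell for the algorithm's current memory. Then $\nu(g,j,b)\ge D/2$, and each term of (6) is at least

$$\ln\frac{(D/2)^\beta B}{4D}\ge\ln\frac B{8D^{1-\beta}}\ge\ln2.\qquad■$$

## 9. Conclusion

Prior knowledge about which expert follows which can be used in the same order of time per trial as uniform sharing. The reason is that the offers sum to the weight being shared, so at most $n$ of them exceed what an equal division would provide. The quadratic update buys only the credit for having many good partitions. A randomized update recovers any fixed fraction below one of that credit in linear time.

Two questions remain open. For fixed $0<\beta<1$, the deterministic cost lies between $n(\ln n/\ln\ln n)^\beta$ and $n^{1+\beta}$, up to constants. Also, our lower bounds concern algorithms with limited memory that choose their weights before seeing the experts' predictions. They do not exclude faster algorithms for $\beta>0$ outside that class.

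## Notes

1. An ordinary binary heap does the selection in time $O(n+m\log n)$, which may be preferable in an implementation.
2. In the setting of Mohri and Yang the losses lie in $[0,1]$ and the learner pays $\sum_iv_{t,i}L_{t,i}$. Hoeffding's lemma bounds its total loss by $\eta\ell/8-\frac1\eta\ln W_{\ell+1}$. Lemma 4 then gives additional loss at most $\eta\ell/8+\frac1\eta\ln\frac1{\Pr(\mathbf q)}$.
3. The printed statement has the terms $\ln\lambda^0_{e_0}$ and $\ln\lambda_{e_{i-1},e_i}$. They must be multiplied by $-c$, as in (4), for the uniform graph to give back Theorem 2 of that paper.
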